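# A sharp lower bound, on average over the radius, for the cosmic variance of homogeneous non-Gaussian random fields on large spheres

Claude

*Autonomous unpublished manuscript*

**Abstract:** A homogeneous isotropic random field in $\mathbb R^3$ is observed once on a sphere of radius $R$. If the field is Gaussian, its empirical angular spectrum has relative variance $2/(2\ell+1)$, the cosmic variance. We show that non-Gaussianity cannot lower this value on large spheres, on average over multipoles and radii. For every field with finite fourth moment and square integrable covariance function, the mean integrated squared error of the empirical covariance, divided by its Gaussian value, has upper logarithmic mean at least one as $R\to\infty$. If that upper mean is finite, the Gaussian bound also holds asymptotically in every band $p_1R<\ell<p_2R$ that carries power, averaged over radii in $[Y,(1+\varepsilon)Y]$, for $Y$ outside a set of logarithmic density zero. No mixing, ergodicity or decay of fourth cumulants is assumed. Isotropy on the sphere alone gives no lower bound.

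**MSC 2020 subject classifications:** Primary 60G60, 62M30; secondary 62M15, 35S05.

**Keywords and phrases:** Cosmic variance, empirical covariance, non-Gaussian random field, positive definite kernel, semiclassical measure.

**Contents:** 1 Introduction. 2 Preliminaries. 3 Empirical covariances. 4 The limit measure of the error. 5 A positivity property. 6 Bounding the cosmic variance. 7 Conclusion. A Examples. B Semiclassical measures. C Some formulae.

## 1. Introduction

We study how accurately the second order structure of a random field can be learned from one observation on a sphere, when the field need not be Gaussian. In the simplest model of the cosmic microwave background, the sky is the restriction of a homogeneous isotropic field $T(y)$, $y\in\mathbb R^3$, to a sphere of radius $R$. Let $f_\ell$ be its angular spectrum and $\widehat f_\ell$ the empirical spectrum. For Gaussian $T$,

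$$\mathbb E\Big(\frac{\widehat f_\ell-f_\ell}{f_\ell}\Big)^2=\frac2{2\ell+1}.\tag{1.1}$$

Leonenko, Taqqu and Terdik [8], following Roy [10], gave the exact law of the empirical covariance in the Gaussian case and looked for ways to reduce the effect of (1.1). We ask whether (1.1) is a real limit or only a feature of the Gaussian model.

On the sphere alone it is only a feature of the model. Every spectrum belongs to an isotropic field with no cosmic variance at all (Example A.1). We prove that homogeneity in $\mathbb R^3$ changes the answer.

Let $\mathcal E(R)$ be the mean integrated squared error of the empirical covariance. Let $\mathcal E_G(R)$ be its value for the Gaussian field with the same covariance. If $T$ has a finite fourth moment and its covariance is square integrable on $\mathbb R^3$, then

$$\limsup_{X\to\infty}\frac1{\log X}\int_1^X\frac{\mathcal E(R)}{\mathcal E_G(R)}\,\frac{dR}R\ \ge\ 1.\tag{1.2}$$

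This is Theorem 6.2. When the left side is finite, Theorem 6.1 gives the same bound in each band of multipoles that carries power, averaged over $[Y,(1+\varepsilon)Y]$, for most large $Y$.

The variance of $\widehat f_\ell$ is the Gaussian term plus a trispectrum term, which may have either sign [6]. Marinucci and Peccati [9] showed that it can be much larger than (1.1) for subordinated fields. Ferreira and Magueijo [4] found an increase for anisotropic Gaussian fields. The closest earlier result is that of Smith, LoVerde and Zaldarriaga [11]. They obtained a universal inequality for the collapsed limit of the trispectrum from positivity, and noted that translation invariance restricts what can be seen on the sky. Beck's theorem [2] gives lower bounds for linear statistics over balls after averaging over the radius; see [3] for higher order statistics. We know of no earlier lower bound of the form (1.2) for general homogeneous fields.

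The proof uses the value $u(t)$, at the origin and at time $t$, of a wave started from $T$. After averaging over the radius, the error controls a weighted variance of the products $u(t)\overline{u(t')}$. The same fourth moment can be read as a correlation between the intensities at times $t$ and $t'$. The mean intensities produce the Gaussian value. Their fluctuations at a given spatial frequency involve only wave vectors in one plane, and the weight turns out to be positive definite on every plane. So the fluctuations can only add to the error. Reading a fourth moment in two ways is the idea behind Welch's bound [13] and the bootstrap method [7].

Section 2 fixes the notation and computes the Gaussian value. Section 3 decomposes the empirical covariance under translations and proves an a priori estimate. Section 4 bounds the error below by an integral against a limit measure, and Section 5 proves a positivity property of that measure. The main results are in Section 6, and Section 7 lists what remains open. The appendices give examples and the standard facts that we use.

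## 2. Preliminaries

The following hypothesis is in force throughout.

**Assumption:** $T(y)$, $y\in\mathbb R^3$, is real, centered and mean square continuous, and $\mathbb ET(0)^4<\infty$. Its finite-dimensional distributions are invariant under translations and under $O(3)$. Its covariance function $\mathcal C_0$ satisfies $0<\int_0^\infty\mathcal C_0(r)^2r^2\,dr<\infty$.

We have the spectral representations [15]

$$T(y)=\int e^{ik\cdot y}Z(dk),\qquad \mathcal C_0(r)=\int_0^\infty j_0(ar)\,\Phi(da),$$

where $j_n$ denotes the spherical Bessel function. Let $a_{\ell m}$ be the harmonic coefficients of $x\mapsto T(Rx)$, $x\in\mathbb S_2$. Put

$$\widehat f_\ell(R)=\frac1{2\ell+1}\sum_{m=-\ell}^\ell|a_{\ell m}|^2,\qquad f_\ell(R)=\mathbb E\widehat f_\ell(R)=4\pi\int_0^\infty j_\ell(aR)^2\,\Phi(da).$$

The cosmic variance, in units of its Gaussian value, is

$$\kappa_\ell(R)=\frac{2\ell+1}2\,\frac{\operatorname{Var}\widehat f_\ell(R)}{f_\ell(R)^2}.$$

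Two points of the sphere at angle $\gamma$ span a chord of length $r=2R\sin(\gamma/2)$. Its midpoint is at distance $\rho=R\cos(\gamma/2)$ from the origin. The empirical covariance $\widehat{\mathcal C}(R,r)$ is the average of $T(y)T(y')$ over all such pairs. It equals $\sum_\ell\frac{2\ell+1}{4\pi}\widehat f_\ell P_\ell(\cos\gamma)$; this identity, from [8, Theorem 3.1], does not use Gaussianity. Hence

$$\mathcal E(R)=\int_0^\pi\operatorname{Var}\widehat{\mathcal C}\,\sin\gamma\,d\gamma=\frac1{R^2}\int_0^{2R}\operatorname{Var}\widehat{\mathcal C}(R,r)\,r\,dr=\frac1{4\pi^2}\sum_{\ell}f_\ell^2\kappa_\ell,\tag{2.1}$$

and $\mathcal E_G(R)=(4\pi^2)^{-1}\sum_\ell f_\ell^2$.

**Lemma 2.1.** *As $R\to\infty$, the functions $p\mapsto R^2f_{\lfloor pR\rfloor}(R)$ converge in $L^2(0,\infty)$ to $2\pi\mathcal A$, where*

$$\mathcal A(p)=\int_{a>p}\frac{\Phi(da)}{a\sqrt{a^2-p^2}}.$$

*In particular $R^3\mathcal E_G(R)\to\int_0^\infty\mathcal A^2\,dp\in(0,\infty)$.*

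*Proof.* By Plancherel's theorem $\Phi(da)=a\varphi(a)\,da$ with $\varphi\in L^2$, and $r\mathcal C_0(r)$ is the sine transform of $\varphi$. Both sides are linear in $\varphi$. Since $\mathcal A(p)=\int_1^\infty\varphi(px)(x^2-1)^{-1/2}dx$, Minkowski's inequality shows that $\varphi\mapsto\mathcal A$ is bounded on $L^2$. By (C.4), $R^3\sum f_\ell^2\le C\int\mathcal C_0^2r^2dr$ uniformly in $R$. So we may take $\varphi\in C_c^\infty(0,\infty)$.

Then $\mathcal C_0(|y|)$ is a Schwartz function. As $\ell/R\to p$,

$$R^2f_\ell=2\pi\int_0^{2R}\mathcal C_0(r)P_\ell\Big(1-\frac{r^2}{2R^2}\Big)r\,dr\to2\pi\int_0^\infty\mathcal C_0(r)J_0(pr)\,r\,dr=2\pi\mathcal A(p).$$

Integrating by parts with the spherical Laplacian gives $R^2|f_\ell|\le C(1+\ell/R)^{-2}$, so dominated convergence applies. $\square$

Call a function $h(Y)$, $Y\ge2$, *tame* if $\int_2^X|h(Y)|\,dY/Y=O(\log X)$. By Lemma 2.1, the left side of (1.2) is finite exactly when

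$$\int_0^XR^2\mathcal E(R)\,dR=O(\log X).\tag{2.2}$$

If (2.2) fails, then (1.2) is trivial. **We assume (2.2) in Sections 3–5.**

## 3. Empirical covariances

We may suppose that the underlying $\sigma$-field is generated by $T$. The Euclidean group then acts unitarily and continuously on the separable space $L^2(\mathbb P)$. Write translation by $z$ as $e^{iz\cdot\mathbf P}$.

Let $\Pi$ be the projection onto the subspace $\mathcal H$ of $O(3)$-invariant random variables. The operator $|\mathbf P|$ commutes with $\Pi$. By the spectral theorem we identify $\mathcal H$ with a space $L^2(S,\sigma)$, on which $|\mathbf P|$ is multiplication by a function $\lambda=\lambda(s)\ge0$. The constants correspond to an atom $s_0$ of mass one. Put

$$G(z,v)=\Pi\big[T(z+v/2)\,T(z-v/2)\big],$$

and let $G_s(z,v)$ be its value at $s\in S$.

For functions on $\mathbb S_2$, the norm $\|\cdot\|$ and the inner product refer to $d\omega/4\pi$. We write $\eta=\omega_3$, and expand a function of $\eta$ as $F=\sum(2n+1)F_nP_n$.

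**Lemma 3.1.** *There are functions $F_s(r,\eta)$, even in $\eta$, such that $\int\|F_s(r,\cdot)\|^2\sigma(ds)\le\mathbb ET(0)^4$ and*

$$G_s(z,v)=\frac1{4\pi}\int_{\mathbb S_2}e^{i\lambda\omega\cdot z}F_s\big(|v|,\omega\cdot v/|v|\big)\,d\omega.\tag{3.1}$$

*Proof.* The component of $G$ in $\ker\mathbf P$ depends only on $|v|$, and there we take $F_s$ independent of $\eta$. Let $\mathcal H'$ be the orthogonal complement of $\mathcal H\cap\ker\mathbf P$ in $\mathcal H$.

The spectral measure of $\mathbf P$ for any two vectors of $\mathcal H'$ is rotation invariant. Therefore $I(g\otimes h)=g(\mathbf P/|\mathbf P|)h$ defines an isometry of $L^2(\mathbb S_2)\otimes\mathcal H'$ into $L^2(\mathbb P)$. It intertwines rotations of $\omega$ with rotations, and multiplication by $e^{i\lambda\omega\cdot z}$ with translation by $z$.

Apply $I^*$ to $T(v/2)T(-v/2)$. The result is even in $v$ and invariant under simultaneous rotation of $\omega$ and $v$. This defines $F_s$. Since $\Pi$ corresponds to averaging over $\omega$, we get (3.1). The norm bound is Bessel's inequality. $\square$

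We have $\widehat{\mathcal C}(R,r)=G(z,v)$ when $z\perp v$, $|z|=\rho$ and $|v|=r$. Its components are thus

$$\widehat{\mathcal C}_s(R,r)=\big(\mathcal JF_s(r,\cdot)\big)(\lambda\rho),\qquad \mathcal JF(x)=\frac1{4\pi}\int_{\mathbb S_2}e^{ix\omega_1}F(\eta)\,d\omega,\tag{3.2}$$

and $\operatorname{Var}\widehat{\mathcal C}=\int_{S\setminus\{s_0\}}|\widehat{\mathcal C}_s|^2d\sigma$. The next lemma recovers $F$ from $\mathcal JF$. Let $N=(1-\Delta_{\mathbb S_2})^{1/2}$.

**Lemma 3.2.** *Let $F(\eta)$ be even and square integrable, and let $c\ge0$. For every smooth $g$ on $\mathbb S_2$,*

$$|\langle F,g\rangle|^2\le C\Big(\langle Ng,g\rangle+c\|g\|^{3/2}\|\eta g\|^{1/2}\Big)\int_0^\infty|\mathcal JF(x)|^2\frac{x\,dx}{\sqrt{x^2+c^2}}.\tag{3.3}$$

*Moreover $\int_L^\infty|\mathcal JF|^2dx\le CL^{-1/5}\|F\|^2$ for $L\ge1$. The constants are absolute.*

*Proof.* By (C.1), $\mathcal JF=\sum(2n+1)\pi_nF_nj_n$, where $n$ is even and $\pi_n=|P_n(0)|$. Projecting $g$ onto the even functions of $\eta$ does not increase the right side of (3.3). So we may take $g$ to be an even polynomial in $\eta$.

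Suppose first that $g_0=0$. Put $\alpha_n=g_n/\pi_n$ and $\tilde g=\frac2\pi\sum(2n+1)\alpha_nj_n$. By (C.2),

$$\langle F,g\rangle=\int_0^\infty\mathcal JF\,\overline{\tilde g}\,dx,\qquad\int_0^\infty|\tilde g|^2dx\le C\langle Ng,g\rangle.$$

The recurrences for $j_n$ and $P_n$ give $\tilde g(x)/x=\frac2\pi\sum_{m\text{ odd}}\beta_mj_m(x)$, where

$$\beta_m=\alpha_{m-1}+\alpha_{m+1}=\frac{(2m+1)(\eta g)_m}{m\,\pi_{m-1}}.$$

Thus $\sum|\alpha_n|^2\le C\|g\|^2$ and $\sum|\beta_m|^2\le C\|\eta g\|^2$. By (C.2) again,

$$\int_0^\infty|\tilde g|^2\frac{dx}x=\frac4{\pi^2}\sum_{n,m}\alpha_n\overline{\beta_m}\,\sin\frac{(n-m)\pi}2\Big(\frac1{n-m}+\frac1{n+m+1}\Big).$$

For even $n$ and odd $m$, the sine is a sign depending on $n$ times a sign depending on $m$. Hilbert's inequalities therefore bound the sum by $C\|g\|\|\eta g\|$. Cauchy–Schwarz and $\sqrt{x^2+c^2}/x\le1+c/x$ now give (3.3), with the smaller factor $\langle Ng,g\rangle+c\|g\|\|\eta g\|$.

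Next, $\mathcal JF$ is the cosine transform of a measure on $[-1,1]$. Choose an even Schwartz function $\chi$ with $\chi(0)=0$ whose cosine transform equals one on $[-1,1]$. Then $\langle F,1\rangle=\mathcal JF(0)=\int_0^\infty\mathcal JF\,\chi\,dx$. This gives (3.3) for $g=1$.

For general $g$, the two cases give the factor $\langle Ng,g\rangle+c\|g\|(\|\eta g\|+|g_0|)$. Carlson's inequality $|g_0|\le C\|g\|^{1/2}\|\eta g\|^{1/2}$ completes the proof of (3.3).

For the last assertion, split $F$ at degree $J=L^{1/5}$. The high degrees contribute at most $C\|F\|^2/J$, by (C.2). The low degrees contribute at most $CJ^4\|F\|^2/L$, by (C.3). $\square$

Define

$$\mathcal V_s(r)=\int_{r/2}^\infty|\widehat{\mathcal C}_s(R,r)|^2dR,\qquad B(Y)=1+\frac1Y\int_0^{4Y}r^2\int_{r/2}^{Y^{100}}\operatorname{Var}\widehat{\mathcal C}(R,r)\,dR\,dr.$$

For $\lambda>0$, $F=F_s(r,\cdot)$ and $c=\lambda r/2$, the integral in (3.3) equals $\lambda\mathcal V_s(r)$. By Fubini's theorem and (2.1),

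$$\int_2^XB(Y)\frac{dY}Y\le\log X+4\int_0^{X^{100}}R^2\mathcal E(R)\,dR,$$

so $B$ is tame. If $\lambda\ge Y^{-10}$ and $r\le4Y$, Lemma 3.2 shows that the radii $R>Y^{100}$ contribute at most $CY^{-8}\|F_s(r,\cdot)\|^2$ to $\mathcal V_s(r)$. Hence

$$\frac1Y\int_0^{4Y}r^2\int_{\lambda\ge Y^{-10}}\mathcal V_s(r)\,\sigma(ds)\,dr\le CB(Y).\tag{3.4}$$

We now introduce the wave. Fix $\phi\in C_c^\infty(0,\infty)$ with $0\le\phi\le1$, and put $w(k)=\phi(|k|)|k|^{-1/2}$. Let

$$u(t)=\int e^{it|k|}w(k)Z(dk)=\int\Theta_t(y)T(y)\,dy,\qquad U(t,t')=u(t)\overline{u(t')}.$$

The kernel $\Theta_t$ is a radial Schwartz function, so $U(t,t')\in\mathcal H$.

Regard $F_s$ as the function $F_s(v)=F_s(|v|,v_3/|v|)$ on $\mathbb R^3$. Write $F_s(v)=\int e^{i\bar k\cdot v}\widetilde F_s(\bar k)\,d\bar k$ in the sense of distributions. When (3.1) is integrated against a rotation invariant kernel, $\omega$ may be replaced by $e_3$. Therefore

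$$U_s(t,t')=\iint\Theta_t(y)\overline{\Theta_{t'}(y')}\,G_s\Big(\frac{y+y'}2,y-y'\Big)dy\,dy'=\int\widetilde F_s(\bar k)w(k)w(k')e^{i(ta-t'b)}d\bar k,\tag{3.5}$$

where

$$q=\lambda e_3,\quad k=\bar k+q/2,\quad k'=\bar k-q/2,\quad a=|k|,\quad b=|k'|.$$

For $\lambda>0$ we have $d\bar k=\lambda^{-1}ab\,da\,db\,d\varphi$, where $\varphi$ is the azimuth. So, whenever $F_s\in L^2(\mathbb R^3)$,

$$\iint|U_s|^2dt\,dt'=\frac{8\pi^3}\lambda\int\phi(a)^2\phi(b)^2|\widetilde F_s|^2d\bar k\le\frac1\lambda\int|F_s|^2dv.\tag{3.6}$$

**Lemma 3.3.** *For $Y\ge2$,*

$$\int_S\frac1{\lambda+Y^{-1/2}}\iint_{[-1,1]^2}|U_s(Yt,Yt')|^2\,dt\,dt'\,\sigma(ds)\le CB(Y).$$

*Proof.* Let $|t|,|t'|\le Y$. The kernel $\Theta_t$ is uniformly bounded. By non-stationary phase, $|\Theta_t(y)|\le C_n|y|^{-n}$ for $|y|\ge2Y$ and every $n$.

Suppose that $|G^\flat_s|\le\|F_s(|v|,\cdot)\|$ everywhere, and that $|G_s-G_s^\flat|\le CY^{-9}\|F_s(|v|,\cdot)\|$ for $|y|,|y'|\le2Y$. Replacing $G$ by $G^\flat$ in (3.5) then gives a function $U^\flat$ within $CY^{-3}$ of $U$ in $L^2(\sigma)$. It suffices to estimate $U^\flat$.

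If $\lambda\ge Y^{-10}$, let $F^\flat_s$ be the part of $F_s$ with $r\le4Y$ and degree at most $J=10\lambda Y+\sqrt Y$. Define $G_s^\flat$ by (3.1). A term of degree $n>J$ enters $G_s$ with the factor $j_n(\lambda|z|)$. By (C.3), this factor is at most $2^{-n}$ for $|z|\le2Y$, so $G^\flat_s$ is admissible. Taking $g=F_s^\flat(r,\cdot)$ in (3.3) gives $\|F_s^\flat(r,\cdot)\|^2\le CJ\lambda\mathcal V_s(r)$. By (3.6),

$$Y^{-2}\iint|U_s^\flat|^2dt\,dt'\le C(\lambda+Y^{-1/2})\,\frac1Y\int_0^{4Y}r^2\mathcal V_s(r)\,dr.$$

Now apply (3.4).

If $\lambda<Y^{-10}$, let $F_s^0(r)$ be the mean of $F_s(r,\cdot)$, and take $G_s^\flat=F_s^0(|v|)1_{\{|v|\le4Y\}}$. Then $U_s^\flat$ is given by (3.5) with $q=0$, and depends only on $t-t'$. Plancherel's theorem in one variable gives

$$Y^{-2}\iint_{[-Y,Y]^2}|U_s^\flat|^2dt\,dt'\le\frac CY\int_0^{4Y}|F_s^0(r)|^2r^2dr.$$

For $s=s_0$ we have $F^0_s=\mathcal C_0$, so this is at most $C/Y$. For the other $s$, use $\widehat{\mathcal C}_s(R,r)=F_s^0(r)+O(Y^{-9}\|F_s(r,\cdot)\|)$ and average over $2Y\le R\le3Y$. Their total contribution is at most $CB(Y)/Y$. The weight in the lemma is at most $Y^{1/2}$, which completes the proof. $\square$

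## 4. The limit measure of the error

Fix a measurable set $\mathcal Y\subset[2,\infty)$ of positive upper logarithmic density. For tame $h$ put

$$\mathrm Mh=\lim_n\frac1{\log X_n}\int h(Y)\,\Lambda\Big(\frac{\log Y}{\log X_n}\Big)\frac{dY}Y,\qquad\mathrm M'h=\frac{\mathrm M(1_{\mathcal Y}h)}{\mathrm M1_{\mathcal Y}}.$$

Here $X_n\to\infty$, the limit is along a free ultrafilter, and $\Lambda$ is a Lipschitz probability density with compact support in $(0,1)$. We choose $X_n$ and $\Lambda$ so that $\mathrm M1_{\mathcal Y}>0$.

Both means are positive and linear. They vanish on the product of a tame function and a function tending to zero. Since $\Lambda$ is Lipschitz, $\mathrm M$ is invariant under dilations of $Y$.

By Lemma 3.3, the family $U_s(Yt,Yt')$ has semiclassical measures $\mu$ and $\mu'$ for the two means (Appendix B). Their variables are $(t,t',a,b,\lambda)$, with $(a,-b)$ dual to $(t,t')$. By (3.5), they are supported where $a,b\in\operatorname{supp}\phi$ and $|a-b|\le\lambda\le a+b$. We may therefore regard them as rotation invariant measures on pairs

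$$\xi=(t,k),\quad\xi'=(t',k'),\qquad|k|=a,\quad|k'|=b,\quad|k-k'|=\lambda.$$

Clearly $\mu'\le C\mu$. Dilation invariance of $\mathrm M$ makes $\mu$ homogeneous of degree two in $(t,t')$, like $dt\,dt'$. Lemma 3.3 gives

$$\int_{|t|,|t'|\le K}\frac{d\mu}\lambda<\infty\quad\text{for every }K.\tag{4.1}$$

To each pair we attach

$$y=tk/a,\quad y'=t'k'/b,\quad v=y-y',\quad q=k-k',\quad Q=q\cdot v,\quad D=\big|Qy-\tfrac12(t^2-t'^2)q\big|.$$

If $Q\ne0$, the line $\mathbb Rq$ contains exactly one point equidistant from $y$ and $y'$, namely $x_*=(t^2-t'^2)q/(2Q)$. Put

$$R_*=|y-x_*|,\qquad\ell_*=|x_*\times k|=|x_*\times k'|.$$

Then $D=R_*|Q|$. One may think of wave packets at $y$ and $y'$ with wave vectors $k$ and $k'$. An observer at $x_*$ sees them at the same radius $R_*$ and with the same angular momentum, of size $\ell_*$.

Let $O=\{k\times k'\ne0,\ (t,t')\ne0\}$. For $\psi\ge0$ with $\psi^{1/2}\in C_c^\infty((0,\infty)^2)$, define the localized error

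$$\mathcal E_\psi(Y)=\frac1{4\pi^2}\int_0^\infty R^2\sum_\ell\psi\Big(\frac RY,\frac\ell Y\Big)f_\ell(R)^2\kappa_\ell(R)\,dR.$$

It is tame by (2.2).

**Theorem 4.1.** *Assume (2.2). For every such $\psi$ and every $K>1$,*

$$\mathrm M'\mathcal E_\psi\ge\int_{O\cap\{Q\ne0\}}\frac{\psi(R_*,\ell_*)}{4\pi D}\,d\mu',\tag{4.2}$$

$$\int_{O\cap\{1/K\le|t|+|t'|\le K\}}\frac{d\mu}D<\infty.\tag{4.3}$$

*Proof.* We measure all lengths in units of $Y$, and use the rules of Appendix B with $\lambda$ in compact subsets of $(0,\infty)$. Steps 1–3 apply to either mean.

*Step 1.* Put $\mathsf f(v)=(Y/\lambda)^{1/2}F_s(Yv)$. By (3.5), $U$ is obtained from $\mathsf f$ by a Fourier transform, the change of variables $\bar k\mapsto(a,b,\varphi)$, a multiplication and a second Fourier transform. The change of variables is smooth off the axis $\mathbb Re_3$. Lemma 3.3 holds for every cutoff $\phi$, so $\mathsf f$ has a semiclassical measure $\nu$ on the set where $\bar k$ is off the axis.

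Since $\widetilde F_s$ does not depend on $\varphi$, the measure $\nu$ is carried by the points where $v$, $\bar k$ and $e_3$ are coplanar. There the canonical map is given by $v\cdot d\bar k=t\,da-t'db$, that is, $v=y-y'$. The identity in (3.6) fixes the normalization: on $O$, the measure $\mu$ is the image of $\phi(a)^2\phi(b)^2\nu$.

*Step 2.* Write $v=r\omega$ and $\omega=(\omega_\perp,\eta)$, so that $Q=\lambda r\eta$. Since $F_s$ is even, (3.2) reads

$$\widehat{\mathcal C}_s=\frac1{2\pi}\int_{\eta>0}e^{i\lambda z\cdot\omega_\perp}F_s(r\omega)\frac{d\omega_\perp}\eta,\qquad z\in\mathbb R^2,\ |z|=\rho.$$

Away from $\eta=0$, this is a change of variables and a multiplication, followed by a partial Fourier transform. Its Plancherel identity is

$$\int|\widehat{\mathcal C}_s|^2dz=\frac1{2\lambda^2}\int_{\mathbb S_2}|F_s|^2\frac{d\omega}{|\eta|}.$$

We give the $(z,r)$ space the volume $\frac r{2\pi R}dz\,dr$, which corresponds to $r\,dr\,dR$. The semiclassical measure of $Y^{3/2}\widehat{\mathcal C}_s(YR,Yr)$ then dominates the image of

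$$\frac r{2\pi R}\cdot\frac1{2\lambda^2|\eta|}\cdot\frac\lambda{r^2}\,\nu=\frac\nu{4\pi R|Q|}\qquad\text{on }\{Q\ne0\}.\tag{4.4}$$

The canonical map sends $(v,\bar k)$ to the point $(z,r)$ with $\lambda z=-r(\bar k-\bar k_3\omega/\eta)$. The covector there is $\lambda\omega_\perp\cdot dz+(\bar k\cdot\omega)\,dr$. For $\eta<0$ one first replaces $(v,\bar k)$ by $(-v,-\bar k)$, which does not change $R_*$ or $\ell_*$.

*Step 3.* In the plane of $k$ and $k'$, take an orthonormal basis $(e,\omega)$. Write $q=q_1e+q_2\omega$ and $\bar k=k_1e+k_2\omega$, and orient $e$ so that $k_1/q_2\ge0$. The formulae of Step 2 give $\rho=rk_1/q_2$ and the covector $q_1d\rho+k_2dr$. In the variables $(R,\gamma)$, the momentum dual to $\gamma$ is therefore $\rho k_2-rq_1/4$.

The point $x=\frac12(y+y')-\rho e$ is at distance $R$ from both $y$ and $y'$. Using $\rho q_2=rk_1$, we find

$$(y-x)\wedge k=(y'-x)\wedge k'=\rho k_2-rq_1/4.$$

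Since $y\parallel k$ and $y'\parallel k'$, this gives $x\wedge q=0$. So $x=x_*$ and $R=R_*$, and the angular momentum has size $\ell_*$. We also obtain

$$D^2=r^2\big(|v\times\bar k|^2+Q^2/4\big),\tag{4.5}$$

which extends to $Q=0$ by continuity.

The $(z,r)$ space is diffeomorphic to $(0,\infty)\times(\mathbb S_2\setminus\{\gamma=0\})$. By (2.1), $\mathcal E_\psi$ is the quadratic form of $\psi(R,\ell/Y)$ at the rescaled $\widehat{\mathcal C}-\mathbb E\widehat{\mathcal C}$, where $\ell(\ell+1)=-\Delta_{\mathbb S_2}$. Rules (B3) and (B4), applied to (4.4), give (4.2).

*Step 4.* Now use the mean $\mathrm M$. The measure $\mu/D$ is invariant under dilations of $(t,t')$. By Fubini's theorem, on any invariant set it gives the same mass to $\{1<h<2\}$ for all positive functions $h$ that are homogeneous of degree one. So one convenient $h$ is enough on each of the sets $\{Q\neq0\}$ and $\{Q=0\}$.

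On $O\cap\{Q\ne0\}$ take $h=R_*$. By (4.4), the mass is at most $4\pi\,\mathrm M\int_Y^{2Y}R^2\mathcal E\,dR<\infty$.

On $O\cap\{Q=0\}$ take $h=r$. For $0<\delta<1$, (3.3) and Young's inequality give, in the original units,

$$2\operatorname{Re}\langle F_s(r,\cdot),g\rangle-C\big\langle\big(N+\lambda r(\delta+\delta^{-3}\eta^2)\big)g,g\big\rangle\le\lambda\mathcal V_s(r).$$

Multiply by $r/\lambda$, and integrate over $Y<r<2Y$ and over $s$. Take $g(Yv)=\lambda^{1/2}Y^{-3/2}\operatorname{Op}(A)\mathsf f(v)$, where $A\ge0$ is a test symbol supported in $1<r<2$. For large $Y$ we have $N/Y\le(\delta^2-Y^{-2}\Delta_{\mathbb S_2})^{1/2}$. Using (3.4) and applying $\mathrm M$, we get

$$\int(2A-CA^2d_\delta)\frac{d\nu}r\le C',\qquad d_\delta=\big(\delta^2+|v\times\bar k|^2\big)^{1/2}+\lambda r(\delta+\delta^{-3}\eta^2),$$

with $C'$ independent of $A$ and $\delta$. Let $A$ increase to $1/(Cd_\delta)$. Then restrict to $\eta=0$ and let $\delta\to0$. By (4.5), $rd_\delta\to D$ there, so the mass is finite. This proves (4.3). $\square$

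## 5. A positivity property

Let $\mathcal I$ be the $\sigma$-field of translation invariant events. Let $\mathbf F$ be the random spectral measure of $y\mapsto\mathbb E[T(y)T(0)\mid\mathcal I]$. The image of $\mathbb E\mathbf F$ under $k\mapsto|k|$ is $\Phi$. Put

$$\mu_0=w(k)^2w(k')^2\,\mathbb E[\mathbf F(dk)\mathbf F(dk')]\,dt\,dt'.$$

Call a kernel $W(\xi,\xi')\ge0$, defined for $q\ne0$, *admissible* if it has the following three properties.

1. $W=|q|^{-1}H(\xi,\xi',q/|q|)$, where $H$ is smooth and compactly supported in $\{k,k'\neq0\}$.
2. $W$ is symmetric and rotation invariant. For some $c>0$, it vanishes where $|k\times k'|\le c|q|$.
3. For every affine plane $\Sigma\subset\mathbb R^3$, $W$ is the kernel of a positive semidefinite operator on $L^2(\mathbb R\times\Sigma)$.

**Theorem 5.1.** *Assume (2.2). Then $\mu_0\{k\times k'=0\}=0$, and every admissible $W$ satisfies*

$$\int W\,d\mu'\ge\int W\,d\mu_0.$$

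*Proof. Step 1.* For a test function $g(t,k)$ put

$$u_g(t)=\int g(t/Y,k)e^{it|k|}w(k)Z(dk),\qquad\mathcal X_Y(g)=\frac1Y\int u_g(t)\overline{u(t)}\,dt.$$

Thus $\mathcal X_Y$ is a distribution on $\mathbb R^4$ with values in $L^2(\mathbb P)$. For a kernel $\Gamma$, write $\Gamma[\mathcal X]=\langle\mathcal X\otimes\overline{\mathcal X},\Gamma\rangle$. Regrouping the four factors gives

$$\mathbb E\,\mathcal X_Y(g)\overline{\mathcal X_Y(g')}=Y^{-2}\iint\mathbb E\Big[u_g(t)\overline{u_{g'}(t')}\cdot\overline{U(t,t')}\Big]dt\,dt'.\tag{5.1}$$

Let $\Gamma$ be a smooth function of $(t,t',a,b,\lambda)$, compactly supported in $\{k\times k'\ne0\}$. Expand it in products $g\otimes\overline{g'}$. Then (5.1) shows that $\mathbb E\Gamma[\mathcal X_Y]$ is the quadratic form of $\operatorname{Op}(\Gamma)$ at $U(Y\cdot,Y\cdot)$. Hence

$$\mathrm M'\,\mathbb E\Gamma[\mathcal X_Y]=\int\Gamma\,d\mu'.\tag{5.2}$$

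Let $\mathcal G(\lambda)=\lambda K_1(\lambda)/4\pi$ be Whittle's covariance [14], the kernel of $(1-\Delta)^{-2}$ in the plane. Put

$$\Psi_\varepsilon(\xi,\xi')=\frac1{2\varepsilon}e^{-|t-t'|}\mathcal G(|q|/\varepsilon),\qquad0<\varepsilon<1.$$

Its Fourier transform on $\mathbb R\times\mathbb R^3$ is a positive multiple of $(1+\tau^2)^{-1}(1+\varepsilon^2|z|^2)^{-5/2}$. So each $\Psi_\varepsilon[\cdot]^{1/2}$ is a Hilbert norm on $\mathcal K=H^{-1}(\mathbb R)\otimes H^{-5/2}(\mathbb R^3)$.

Let $\chi(t)\ge0$ be a smooth cutoff. Apply (5.1) with $g=g'=\chi(t)e^{i\tau t+iz\cdot k}$, and integrate against this Fourier transform. We obtain

$$\mathbb E\Psi_\varepsilon[\chi\mathcal X_Y]=\int_S\iint\chi(t)\chi(t')\Psi_\varepsilon\,|U_s(Yt,Yt')|^2\,dt\,dt'\,d\sigma,$$

where $|q|=\lambda(s)$. By Lemma 3.3, $\mathbb E\|\chi\mathcal X_Y\|_{\mathcal K}^2$ is tame. Also $\Psi_\varepsilon\le C/\lambda$, and $\Psi_\varepsilon\to0$ for $\lambda>0$. So (4.1) gives

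$$\mathrm M'\,\mathbb E\Psi_\varepsilon[\chi\mathcal X_Y]=\int\chi(t)\chi(t')\Psi_\varepsilon\,d\mu'\to0\qquad(\varepsilon\to0).\tag{5.3}$$

From now on $\chi=1$ near the $t$-support of $W$.

*Step 2.* Let $W_\varepsilon=W\vartheta(|q|/\varepsilon)$, where $\vartheta$ is smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. We claim that there is a constant $C_1$, independent of $\varepsilon$, such that $\Gamma_\varepsilon=W_\varepsilon+C_1\Psi_\varepsilon$ satisfies

$$\Gamma_\varepsilon[\mathcal X]\ge0\quad\text{whenever }\mathcal X\in\mathcal K,\ |n|=1\text{ and }(k\cdot n-d)\mathcal X=0.\tag{5.4}$$

Such an $\mathcal X$ is a distribution on $\mathbb R\times\Sigma$, where $\Sigma=\{k\cdot n=d\}$. Write it as $(1+\partial_t)(1-\varepsilon^2\Delta_\Sigma)h$. Then $\Psi_\varepsilon[\mathcal X]=\varepsilon\|h\|^2_{L^2(\mathbb R\times\Sigma)}$.

Move the derivatives onto $W_\varepsilon$. The kernel $\widetilde W=(1-\partial_t)(1-\partial_{t'})W$ still has properties 1 and 3. Its truncation $\widetilde W_\varepsilon$ satisfies

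$$|\partial_{k,k'}^\alpha\widetilde W_\varepsilon|\le C(|q|+\varepsilon)^{-1-|\alpha|}.$$

By Schur's test in the plane, each of the three terms containing $\varepsilon^2\Delta_\Sigma$ has operator norm at most $C\varepsilon$. So does $\widetilde W-\widetilde W_\varepsilon$. Therefore

$$W_\varepsilon[\mathcal X]\ge\widetilde W[h]-C_1\varepsilon\|h\|^2\ge-C_1\Psi_\varepsilon[\mathcal X],$$

which is (5.4).

Now fix $\varepsilon$, a compact set for the support of $\mathcal X$, and a bounded range for $d$. For every $\delta>0$ there is a constant $C_\delta$ such that

$$\Gamma_\varepsilon[\mathcal X]\ge-\delta\|\mathcal X\|_{\mathcal K}^2-C_\delta\|(k\cdot n-d)\mathcal X\|_{H^{-6}}^2.\tag{5.5}$$

Otherwise there are unit vectors $\mathcal X_j$ with $\Gamma_\varepsilon[\mathcal X_j]\le-\delta$ and $(k\cdot n_j-d_j)\mathcal X_j\to0$. Pass to a weak limit $\mathcal X$ and to a limit of $(n_j,d_j)$. The form $W_\varepsilon$ is weakly continuous, since its kernel is smooth. The form $\Psi_\varepsilon$ is weakly lower semicontinuous. So $\Gamma_\varepsilon[\mathcal X]\le-\delta$, contrary to (5.4).

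*Step 3.* Diagonalize $\mathbf P$ on $L^2(\mathbb P)$, and call its value $\mathbf p$. Then $\mathbb E\Gamma_\varepsilon[\chi\mathcal X_Y]$ is the integral of $\Gamma_\varepsilon$ over the spectral components of $\chi\mathcal X_Y$. With $\check g(\tau,k)=\int g(t,k)e^{it\tau}dt$, we have

$$\mathcal X_Y(g)=\iint\check g\big(Y(|k|-|k'|),k\big)w(k)w(k')\,Z(dk)\overline{Z(dk')}.\tag{5.6}$$

The right side means the integral of $T(y)T(y')$ against the corresponding Schwartz kernel. The operator $\mathbf P$ multiplies the integrand by $\mathbf p=k-k'$. In particular, only a bounded set of $\mathbf p$ occurs. Fix $L>1$ and consider three ranges.

(a) $|\mathbf p|\ge L/Y$. We have

$$2k\cdot\mathbf p-|\mathbf p|^2=2|k|(|k|-|k'|)-(|k|-|k'|)^2.$$

So (5.6) gives the exact equation

$$(2k\cdot\mathbf p-|\mathbf p|^2)\mathcal X_Y=-2iY^{-1}|k|\,\partial_t\mathcal X_Y+Y^{-2}\partial_t^2\mathcal X_Y.$$

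Take $n=\mathbf p/|\mathbf p|$ and $d=|\mathbf p|/2$, and let $\chi_1$ be a cutoff equal to one near $\operatorname{supp}\chi$. Each component then satisfies

$$\|(k\cdot n-d)\chi\mathcal X_Y\|_{H^{-6}}\le CL^{-1}\|\chi_1\mathcal X_Y\|_{\mathcal K}.$$

By (5.5), this range contributes at least $-C\delta-CC_\delta L^{-2}$ after $\mathrm M'$ is applied.

(b) $0<|\mathbf p|<L/Y$. Write the integrand of (5.6) as a function of $k$ and $\mathbf p$. For $|\mathbf p|\le L/Y$ and large $Y$, its $C^4$ norm in $k$ is at most $C_L\|g\|_{C^4}$. Here the $t$-support of $g$ is kept in a fixed interval. Fourier expansion in $k$ gives, on this spectral range,

$$\mathcal X_Y(g)=\int m_Y(y,\mathbf P)\,[T(y)T(0)]\,dy,\qquad|m_Y|\le C_L\|g\|_{C^4}(1+|y|)^{-4}.\tag{5.7}$$

For each $y$, the projection of $T(y)T(0)$ onto $0<|\mathbf P|<L/Y$ tends to zero. By dominated convergence, the projection of $\mathcal X_Y(g)$ has norm $o(1)\|g\|_{C^4}$. Expanding $W_\varepsilon$ in a Fourier series shows that its contribution is $o(1)$. The contribution of $\Psi_\varepsilon$ is nonnegative.

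(c) $\mathbf p=0$. The projection is the conditional expectation given $\mathcal I$. By (5.7), it takes $\mathcal X_Y$ to $\mathcal X_0=w(k)^2\,dt\,\mathbf F(dk)$. The contribution is at least $\mathbb EW_\varepsilon[\mathcal X_0]=\int W_\varepsilon\,d\mu_0$.

Let $L\to\infty$ and then $\delta\to0$. By (5.2),

$$\int W_\varepsilon\,d\mu'+C_1\,\mathrm M'\,\mathbb E\Psi_\varepsilon[\chi\mathcal X_Y]\ge\int W_\varepsilon\,d\mu_0.$$

Now let $\varepsilon\to0$. By (5.3) and monotone convergence, $\int W\,d\mu'\ge\int_{q\ne0}W\,d\mu_0$.

*Step 4.* Since $\mathcal X_0$ is a projection of $\mathcal X_Y$, (5.3) also gives $\mathbb E\Psi_\varepsilon[\chi\mathcal X_0]\to0$. Suppose that $w^2\mathbf F$ charges some line. Cut that line into segments of length $\varepsilon$ and apply Cauchy–Schwarz to their masses. This gives $\liminf_\varepsilon\Psi_\varepsilon[\chi\mathcal X_0]>0$. By Fatou's lemma, this happens with probability zero. Hence $\mu_0\{k\times k'=0\}=0$. $\square$

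## 6. Bounding the cosmic variance

The weight in (4.2) is a limit of admissible kernels. This gives the following estimate.

**Lemma 6.1.** *Assume (2.2). For every $\psi$ as in Section 4,*

$$\mathrm M'\mathcal E_\psi\ge\int_0^\infty\!\!\int_0^\infty\psi(R,pR)\,\mathcal A(p)^2\,dp\,\frac{dR}R.$$

*Proof.* Take $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\phi_1\in C_c^\infty(0,\infty)$, with values in $[0,1]$ and with $\phi_1=1$ on $\operatorname{supp}\phi$. Let $n_\delta$ be the $N(0,\delta^2)$ density. For $x\in\mathbb R^3$ put

$$\beta_x(\xi)=\chi(t)\phi_1(|k|)\Big(\frac{\psi(|y-x|,|x\times k|)}{|y-x|}\Big)^{1/2},$$

and define

$$W^\delta(\xi,\xi')=\frac1{2\pi}\int_{\mathbb R}\beta_{\alpha q}(\xi)\,\beta_{\alpha q}(\xi')\,n_\delta\big(|y-\alpha q|^2-|y'-\alpha q|^2\big)\,d\alpha.$$

There is a constant $K$ such that $\beta_x=0$ unless $|x|\le K$ and $|x\times k|\ge1/K$. Properties 1 and 2 of an admissible kernel follow.

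For property 3, let $k,k'$ lie in a plane $\Sigma$ with unit normal $n$. Then $q\in n^\perp$, and

$$W^\delta=\lim_{\tau\to0}\frac1{2\pi}\int_{n^\perp}\beta_x(\xi)\beta_x(\xi')\,n_\tau\big(n\cdot(x\times k)-n\cdot(x\times k')\big)\,n_\delta\big(|y-x|^2-|y'-x|^2\big)\,dx.$$

For each $x$ the integrand is a product of positive semidefinite kernels. The integrals are bounded by $C/|q|$, which is locally integrable on $\Sigma$. So the limit is positive semidefinite, and $W^\delta$ is admissible.

We now let $\delta\to0$. The argument of $n_\delta$ in the definition of $W^\delta$ is $t^2-t'^2-2\alpha Q$. Hence $W^\delta\le C/|Q|$. If $|q||t^2-t'^2|\ge4K|Q|$, this argument has modulus at least $|t^2-t'^2|/2$. Since $n_\delta(x)\le C/|x|$, we then have $W^\delta\le C/(|q||t^2-t'^2|)$. In both cases

$$W^\delta\le C/D,$$

uniformly in $\delta$. For $a,b\in\operatorname{supp}\phi$ and $D\ne0$,

$$W^\delta\to\chi(t)\chi(t')\frac{\psi(R_*,\ell_*)}{4\pi D}1_{\{Q\ne0\}}.$$

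Apply Theorem 5.1 to $W^\delta$. On the side of $\mu'$ use dominated convergence, which (4.1) and (4.3) justify. On the side of $\mu_0$ use Fatou's lemma, and then let $\chi\uparrow1$. With (4.2) we obtain

$$\mathrm M'\mathcal E_\psi\ge\int_{Q\ne0}\frac{\psi(R_*,\ell_*)}{4\pi R_*|Q|}\,d\mu_0.\tag{6.1}$$

It remains to evaluate the right side. Fix $k,k'$ at an angle $\theta\in(0,\pi)$; by Theorem 5.1 the other pairs have no mass. We have

$$\frac1{2|Q|}=\int\delta_0\big(|y-\alpha q|^2-|y'-\alpha q|^2\big)\,d\alpha,$$

where $\delta_0$ is the Dirac mass. With $\ell=|\alpha|ab\sin\theta$, we also have

$$\int\delta_0\big(|y-\alpha q|^2-R^2\big)\,dt=(R^2-\ell^2/a^2)_+^{-1/2},$$

and similarly for $t'$. The coarea formula, followed by the substitution $\ell=pR$, gives

$$\iint\frac{\psi(R_*,\ell_*)}{4\pi R_*|Q|}\,dt\,dt'=\frac2{\pi\sin\theta}\iint_{p<\min(a,b)}\frac{\psi(R,pR)}{\sqrt{a^2-p^2}\sqrt{b^2-p^2}}\,dp\,\frac{dR}R.$$

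Let $\varrho_p$ be the image, under $k\mapsto k/a$, of the measure $\phi(a)^2a^{-1}(a^2-p^2)_+^{-1/2}\,\mathbf F(dk)$. The right side of (6.1) is then

$$\iint\psi(R,pR)\ \mathbb E\Big[\frac2\pi\iint\frac{\varrho_p(d\omega)\varrho_p(d\omega')}{\sin\theta}\Big]\,dp\,\frac{dR}R.$$

By (C.5) and Jensen's inequality, the expectation is at least $(\mathbb E\varrho_p(\mathbb S_2))^2$. This increases to $\mathcal A(p)^2$ as $\phi\uparrow1$. The left side of (6.1) does not depend on $\phi$. $\square$

**Theorem 6.1.** *Let $T$ satisfy the Assumption of Section 2, and suppose that the left side of (1.2) is finite. Let $\varepsilon>0$ and $0\le p_1<p_2\le\infty$, with $\Phi((p_1,\infty))>0$. Put*

$$\bar\kappa(Y)=\frac{\int_Y^{(1+\varepsilon)Y}\sum_{p_1R<\ell<p_2R}f_\ell(R)^2\,\kappa_\ell(R)\,dR}{\int_Y^{(1+\varepsilon)Y}\sum_{p_1R<\ell<p_2R}f_\ell(R)^2\,dR}.$$

*Then for every $c<1$, the set $\{Y:\bar\kappa(Y)\le c\}$ has logarithmic density zero.*

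*Proof.* Otherwise take this set as $\mathcal Y$ in Section 4. By Lemma 2.1, the denominator multiplied by $Y^2/4\pi^2$ tends to

$$I_0=\int_1^{1+\varepsilon}R^{-3}dR\int_{p_1}^{p_2}\mathcal A(p)^2dp>0.$$

Let $\psi_0(R,\ell)=R^{-2}1\{1<R<1+\varepsilon,\ p_1R<\ell<p_2R\}$. If $\psi\le\psi_0$, then $\mathcal E_\psi(Y)\le cI_0+o(1)$ on $\mathcal Y$. So $\mathrm M'\mathcal E_\psi\le cI_0$. But the lower bound of Lemma 6.1 tends to $I_0$ as $\psi\uparrow\psi_0$, a contradiction. $\square$

**Theorem 6.2.** *Every field that satisfies the Assumption of Section 2 obeys*

$$\limsup_{X\to\infty}\frac1{\log X}\int_1^X\frac{\mathcal E(R)}{\mathcal E_G(R)}\frac{dR}R\ge1.$$

*If this upper limit is finite, then the lower limit is also at least one. In particular, there is no $c<1$ such that*

$$\mathbb E\Big(\frac{\widehat f_\ell(R)-f_\ell(R)}{f_\ell(R)}\Big)^2\le\frac{2c}{2\ell+1}\quad\text{for all }\ell\text{ and all large }R.$$

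*Proof.* We may assume that the upper limit is finite. Apply Theorem 6.1 with $p_1=0$ and $p_2=\infty$. By Lemma 2.1, outside a set of logarithmic density zero,

$$\frac1{\varepsilon Y}\int_Y^{(1+\varepsilon)Y}\frac{\mathcal E(R)}{\mathcal E_G(R)}\,dR\ge c(1+\varepsilon)^{-3}-o(1).$$

Integrate the left side against $dY/Y$ over $[1,X/(1+\varepsilon)]$. By Fubini's theorem, the result is at most $\int_1^X(\mathcal E/\mathcal E_G)\,dR/R$. So the lower limit is at least $c(1+\varepsilon)^{-3}$. Let $c\to1$ and $\varepsilon\to0$. The last assertion follows from (2.1). $\square$

**Remark 6.1.** Another unbiased quadratic estimator cannot do better. Suppose that a bounded quadratic form on $L^2(\mathbb S_2)$ is unbiased for $f_\ell$ under every isotropic law. By Schur's lemma, its average over rotations is $\widehat f_\ell$. Averaging does not increase the variance.

## 7. Conclusion

Formula (1.1) is derived from Gaussianity. As a lower bound on large spheres, averaged over multipoles and radii, it follows from homogeneity and isotropy, a finite fourth moment and a square integrable covariance. Gaussian fields attain the bound, so its constant cannot be improved.

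We have not proved a bound for a single multipole or a single radius, and Example A.2 shows that the bound fails on small spheres. We do not know whether the finiteness hypothesis of Theorem 6.1 can be dropped. Covariances that are not square integrable, exactly scale invariant spectra and physical transfer functions are not covered.

## Appendix A: Examples

**Example A.1.** Take an isotropic Gaussian field on $\mathbb S_2$ with spectrum $f_\ell$. Whenever $f_\ell>0$, multiply its component of degree $\ell$ by $(f_\ell/\widehat f_\ell)^{1/2}$. The new field is isotropic and has the same spectrum, and its empirical covariance is exact. Fixed amplitudes of this kind are used in simulations [1]. By Theorem 6.2, no field satisfying our Assumption has such restrictions to all large spheres.

**Example A.2.** Suppose that $T$ has a finite range of dependence. Then its fourth cumulants vanish unless the four points have bounded diameter. Two independent random chords satisfy this only for bounded $r$, and then with probability $O(R^{-2})$. By (2.1), $\mathcal E-\mathcal E_G=O(R^{-4})$. So $\mathcal E/\mathcal E_G\to1$, and non-Gaussian fields can also attain the bound.

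One such field is the sign of a Gaussian field with compactly supported covariance. For this field $T^2=1$. Hence $\mathcal E(R)\to0$ as $R\to0$, whereas $\mathcal E_G(R)\to4$.

## Appendix B: Semiclassical measures

We state the facts from [16, Chapters 4, 5, 9 and 14] that we use. The small parameter is $1/Y$.

Let $\mathsf f=(\mathsf f_{Y,s})$ be distributions on $\mathbb R^d$. Suppose that, for some $n$, the norm of $(1+|x|^2)^{-n}\mathsf f$ in $L^2(\sigma;H^{-n})$ is $O(Y^n)$ when $\lambda$ is restricted to a compact subset of the range considered. For a test symbol $A(x,\zeta,\lambda)$ put

$$\operatorname{Op}(A)\mathsf f=A\big(x,-iY^{-1}\partial_x,\lambda(s)\big)\mathsf f_{Y,s}.$$

Inner products are those of $L^2(\sigma;L^2)$. Suppose that $\|\operatorname{Op}(A)\mathsf f\|^2$ is tame for every $A$ supported in a given open set. For either mean, the following hold on that set.

**(B1)** There is a positive Radon measure $\nu$ with $\mathrm M\langle\operatorname{Op}(A)\mathsf f,\mathsf f\rangle=\int A\,d\nu$.

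**(B2)** Under a unitary change of variables, or a unitary full or partial semiclassical Fourier transform, tameness and $\nu$ are transported by the associated canonical map. Multiplication by a smooth function $m$ multiplies $\nu$ by $|m|^2$. These statements are local in phase space.

**(B3)** If $L$ is a semiclassical pseudodifferential operator with principal symbol $l$, then

$$\mathrm M\langle L\operatorname{Op}(A)\mathsf f,\operatorname{Op}(A)\mathsf f\rangle=\int l\,|A|^2\,d\nu.$$

This applies to smooth functions of $-Y^{-2}\Delta_{\mathbb S_2}$ that are compactly supported or are symbols. The principal symbol of $-Y^{-2}\Delta_{\mathbb S_2}$ is the squared angular momentum.

**(B4)** If the local $L^2$ mass of $\mathsf f$ is tame, then $\int m\,d\nu\le\mathrm M\langle m\mathsf f,\mathsf f\rangle$ for every continuous, compactly supported $m(x,\lambda)\ge0$. Equality holds if the semiclassical frequencies of $\mathsf f$ lie in a fixed compact set.

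These facts are usually stated for limits along subsequences. Their proofs use only the composition formula, Gårding's inequality, invariance of the calculus and the functional calculus. These are operator estimates, uniform for $\lambda$ in compact sets, so they can be integrated over $s$. The errors are $O(Y^{-1})(1+\|\operatorname{Op}(A_1)\mathsf f\|^2)$, where $A_1=1$ near the support of $A$. Both means annihilate such errors.

## Appendix C: Some formulae

See [12] for the facts about Bessel functions.

1. For even $n$, the Funk–Hecke formula gives

$$\mathcal JP_n=\pi_nj_n,\qquad\pi_n=|P_n(0)|\asymp(n+1)^{-1/2},\qquad\pi_{n+2}=\frac{n+1}{n+2}\pi_n.\tag{C.1}$$

2. We have $(2n+1)j_n/x=j_{n-1}+j_{n+1}$. For $n\ne m$, the Weber–Schafheitlin integral gives

$$\int_0^\infty j_n^2\,dx=\frac\pi{2(2n+1)},\qquad\int_0^\infty j_nj_m\,dx=\frac{\sin((n-m)\pi/2)}{(n-m)(n+m+1)}.\tag{C.2}$$

3. For $x>0$,

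$$|j_n(x)|\le\frac{n+1}x,\qquad|j_n(x)|\le\frac{x^n}{(2n+1)!!}.\tag{C.3}$$

The first bound follows from $j_n(x)=\frac1{2i^n}\int_{-1}^1e^{ix\eta}P_n(\eta)\,d\eta$ by one integration by parts.

4. The inequality $\int|h|^2|x|^{-1}dx\le C\|h\|^2_{H^{1/2}}$ holds in $\mathbb R^2$ [5], and transfers to $\mathbb S_2$ by a chart. Its dual form, for $\mathcal C=\sum\frac{2\ell+1}{4\pi}f_\ell P_\ell$, is

$$\sum_\ell|f_\ell|^2\le C\int_0^\pi|\mathcal C(\cos\gamma)|^2\,\gamma\sin\gamma\,d\gamma.\tag{C.4}$$

5. For a positive measure $\varrho$ on $\mathbb S_2$, with $\cos\theta=\omega\cdot\omega'$,

$$\iint\frac{\varrho(d\omega)\varrho(d\omega')}{\sin\theta}\ge\frac\pi2\,\varrho(\mathbb S_2)^2.\tag{C.5}$$

Indeed, $1/\sin\theta$ is a power series in $\cos^2\theta$ with positive coefficients. Each power is a nonnegative combination of Legendre polynomials. By the addition theorem, the integral is therefore smallest for the uniform measure of the same mass. The mean of $1/\sin\theta$ is $\pi/2$.
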